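# Long Gaps between Candidate Points Limit Bayesian Boundary Detection with Non-Local Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the choice of prior can improve the Bayesian model selection (BMS) boundary detection procedure of Jiang, Yin and Dominici, when the errors are i.i.d. normal and the window length $h$ grows. We first show that, on a flat signal, its screening step leaves a gap of $K\to\infty$ windows with probability $\exp\{-(1+o(1))K\log K\}$. This gives a lower bound on the probability of a false change point in a given window, valid for every symmetric prior density. The bound has the exact leading constant for the local, moment and inverse moment priors. Its exponent is of order $(\log h\log\log h)^{1/2}$ for the first two and $h^{s/(s+2)}(\log h)^{1/(s+2)}$ for the third, whereas the orders previously stated are $\log h$ and $h^{s/(s+1)}$. For these priors and a fixed number of well separated changes of fixed sizes, we obtain the sharp window length for consistency. We also find the order of the log-probability that screening leaves no candidate near an isolated true change.

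## 1 Introduction

Many change point algorithms first reduce the data to a short list of candidates and then select from that list. The screening and ranking algorithm (SaRa) [8] keeps the points at which a moving sum statistic with window $h$ is largest within distance $h$, a step called non-maximum suppression. The BMS procedure of Jiang, Yin and Dominici [6] screens in the same way. It then judges each candidate by a Bayes factor, which compares the following segment with the sample mean of the preceding one.

The appeal of BMS is that its accuracy appears to be governed by the prior. Johnson and Rossell [7] showed that non-local priors make Bayes factors vanish faster under the null hypothesis. Building on this, Theorem 2 of [6] states that spurious change points occur with probability $O(a_h)$ once $h$ is at least of order $\log n$. Here $a_h$ is $h^{-1/2}$, $h^{-v-1/2}$ and $\exp(-h^{s/(s+1)})$ for the local, moment and inverse moment priors, respectively. It is natural to ask how much more a better prior could give.

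We answer this question for i.i.d. normal errors, and find that the stated rates are not attained, even in a single window. The cause is that a point can be suppressed by a neighbor which is itself suppressed. Chains of such points produce long segments. A Bayes factor computed on a long segment reacts to very small shifts, including the sampling error in the mean of a short preceding segment. The most likely false detection combines these two events.

To analyze this effect we need the tail of the distance between candidates. The closest earlier results concern coverage of the true changes [8], the heights of local maxima [2, 5], and the maximum and localization error of moving sums [3, 4]. We know of no earlier tail asymptotics for the gaps. The classical analogue is that $K$ i.i.d. continuous variables have no interior peak with probability $2^{K-1}/K!$. We use this count, and show that the same leading exponent holds for $Kh$ strongly dependent moving sums, at any relative growth of $K$ and $h$.

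The gap law yields the false detection exponent of BMS as an explicit functional of the prior, and from it the sharp condition for consistency. The same construction gives a cube-root law for missing a true change. These are limits on BMS and its screening step, not minimax bounds: other procedures are consistent with segments of logarithmic length [8, 9].

## 2 Error rates of Bayesian multiple change points detection

### 2.1 Probability model

We observe $Y_l=f_l+\epsilon_l$ for $l=1,\ldots,n$. Throughout, the $\epsilon_l$ are i.i.d. $N(0,\sigma^2)$, which is a special case of the model in [6]. The change points $t_1<\cdots<t_{p_0}$ are the indices with $f_t\ne f_{t-1}$, and $\lambda$ is the length of the shortest constant segment. The prior $\pi$ is a density symmetric about zero. Both $\sigma$ and $\pi$ are fixed, and the window length $h$, called $n_I$ in [6], tends to infinity.

If the average of $m$ observations differs from a baseline by $\Delta$, the Gaussian kernel of [6] gives the Bayes factor

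$$B(m,\Delta)=\int\exp(2m\Delta\mu-m\mu^2)\pi(\mu)\,d\mu .$$

For $h<i\le n-h+1$, let

$$X_i=h^{-1/2}\Big(\sum_{l=i}^{i+h-1}Y_l-\sum_{l=i-h}^{i-1}Y_l\Big),\qquad R_i=B(h,X_i/\sqrt h).$$

**Algorithm 1: BMS [6]**

(1) *Screening.* Call $i$ a candidate if $R_i=\max\{R_j:i-h<j\le i+h\}$. List the candidates as $\tau_1<\cdots<\tau_{K_n}$, and put $\tau_0=1$ and $\tau_{K_n+1}=n+1$.

(2) *Refinement.* Let $\Delta_k$ be the average of $Y$ over $[\tau_k,\tau_{k+1})$ minus its average over $[\tau_{k-1},\tau_k)$. Report $\widehat{\mathcal T}=\{\tau_k:B(\tau_{k+1}-\tau_k,\Delta_k)>1\}$ and $\hat p=|\widehat{\mathcal T}|$.

Step (2) is the maximization of the marginal likelihood over $p\ge0$ in [6], because that likelihood is proportional to the product of the selected Bayes factors. We follow the submitted manuscript of [6]. We read the divisor $n_I-1$ in its average of $n_I$ terms as $n_I$.

By symmetry of $\pi$, the function $B(m,\Delta)$ increases strictly with $|\Delta|$, from a value below one to infinity. Hence the candidates are the local maximizers of $|X_i|$, whatever the prior. The prior enters only through the threshold $u(m)>0$ defined by $B(m,u(m))=1$.

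### 2.2 Candidate points selection

**Theorem 1.** *Let $J$ be an interval of $Kh$ positions, at distance at least $4h$ from all change points and from both ends of the sequence. As $h\to\infty$ and $K\to\infty$, at any relative rate,*

$$\Pr(J\text{ contains no candidate})=\exp\{-(1+o(1))K\log K\}.$$

All proofs are in the Appendix. A gap forces about $K$ well separated local peaks of $|X_i|$ to decrease and then increase. Conversely, we exhibit orthogonal directions in the noise that move these peaks one at a time, so that ordering them is the only cost of leading order.

### 2.3 False change points

Define

$$\Lambda=\Lambda_\pi(h)=\min_{K=1,2,\ldots}\Big\{K\log K+\frac{h\,u(Kh)^2}{2\sigma^2}\Big\}.\tag{1}$$

The first term is the cost of a segment of length $Kh$. The second is the cost of moving the mean of a preceding segment of length $h$ beyond the threshold $u(Kh)$. Lemma 1 shows that $\Lambda\to\infty$. For sharp upper bounds we use the condition

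$$\limsup_{m\to\infty}u(2m)/u(m)<1,\tag{2}$$

which holds for all three priors of [6].

**Theorem 2.** *Suppose $p_0=0$. Let $J$ be an interval of $h$ positions at distance at least $\Lambda h$ from both ends. For every symmetric prior density,*

$$\exp\{-(1+o(1))\Lambda\}\le\Pr(\widehat{\mathcal T}\cap J\ne\emptyset)\le\exp\{-(1/5-o(1))\Lambda\}.$$

*If (2) holds, this probability is $\exp\{-(1+o(1))\Lambda\}$. The lower bound also holds when $p_0>0$, provided that no change point lies within $\Lambda h$ of $J$.*

### 2.4 Number of change points

**Theorem 3.** *Let $p_0\ge0$ and the jump sizes be fixed, let $\lambda\ge3h$, and let $h\to\infty$.*

*(i) For every symmetric prior density, if $\liminf\log(n/h)/\Lambda>1$, then $\hat p\to\infty$ in probability.*

*(ii) If (2) holds and $\limsup\log(n/h)/\Lambda<1$, then with probability tending to one $\hat p=p_0$ and every $t_j$ has a reported point within distance $h^{1/4}$.*

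Thus, under (2), the boundary for consistency is $\Lambda_\pi(h)=\log(n/h)$.

### 2.5 Missed change points

A suppression chain can also remove the candidate at a true change.

**Theorem 4.** *Let $t$ be a change point with a jump of fixed size $\delta>0$, whose two adjacent segments have length at least $2Kh$. As $h\to\infty$ and $K\to\infty$, at any relative rate,*

$$-\log\Pr(\text{no candidate lies within }Kh\text{ of }t)\asymp hK^{1/3}+K\log K,$$

*with constants depending only on $\delta/\sigma$.*

BMS reports only candidates, so no prior can improve this order. Writing $D=Kh$ for the tolerance, the first term is $h^{2/3}D^{1/3}$. In our construction the noise spreads the jump over $K^{1/3}$ windows, and a chain of low peaks then suppresses what remains of it.

## 3 Choice of the prior

### 3.1 Local and non-local priors

The priors of [6] are the local prior $N(0,\omega^2)$ and

$$\pi_M(\mu)\propto\mu^{2v}e^{-\mu^2/2},\qquad\pi_I(\mu)\propto|\mu|^{-(q+1)}\exp\{-(\mu^2/\nu)^{-s}\}.$$

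We put $v=0$ for the local prior, and define

$$c_s=\frac{s+1}{2s+1}\{(2s+1)\nu^s\}^{1/(2s+2)}.$$

**Corollary 1.** *All three priors satisfy (2). For the local and moment priors,*

$$\Lambda\sim\sigma^{-1}\{(v+\tfrac12)\log h\,\log\log h\}^{1/2}.$$

*For the inverse moment prior,*

$$\Lambda\sim(s+2)\Big\{\frac{c_s^2}{2\sigma^2(s+1)}\Big\}^{\frac{s+1}{s+2}}\Big(\frac{s\log h}{s+2}\Big)^{\frac1{s+2}}h^{\frac s{s+2}}.$$

Table 1: False detection exponents under normal errors, and the critical window from Theorem 3.

| Prior | Exponent stated in [6] | Order of the true exponent | Critical window $h$ |
|---|---|---|---|
| Local, moment | $(v+\frac12)\log h$ | $(\log h\log\log h)^{1/2}$ | $\log(n/h)\sim\sigma^{-1}\{(v+\frac12)\log n\log\log n\}^{1/2}$ |
| Inverse moment | $h^{s/(s+1)}$ | $h^{s/(s+2)}(\log h)^{1/(s+2)}$ | $h\asymp(\log n)^{1+2/s}(\log\log n)^{-1/s}$ |

In each case the false detection probability in one window is of larger order than $a_h$. Hence Theorem 2 of [6] does not hold as stated, and adding a union bound over windows would not repair it. No moment prior gives a polynomial rate, and consistency with such a prior requires $h=n^{1-o(1)}$.

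The experiments in [6] use $h\asymp(\log n)^{3/2}$. In the setting of Theorem 3, this window is consistent under the inverse moment prior exactly when $s\ge4$.

### 3.2 Arbitrary priors

**Corollary 2.** *Let $p_0=0$ and let $J$ be as in Theorem 2. If $\pi$ gives positive mass to every neighborhood of zero, then $\Lambda=o(h)$, so that $\Pr(\widehat{\mathcal T}\cap J\ne\emptyset)\ge e^{-o(h)}$. Conversely, for every positive sequence $r_h=o(h)$ there is such a prior with $\Pr(\widehat{\mathcal T}\cap J\ne\emptyset)\le e^{-r_h}$ for all large $h$.*

The inverse moment prior can therefore be improved to any subexponential rate, but no prior that allows arbitrarily small jumps gives an exponential one. By Theorem 3(i), every such prior is inconsistent when $h\asymp\log n$.

### 3.3 A procedure without suppression chains

For comparison, consider a thresholded moving sum with greedy suppression. This is a standard construction; see, for example, [10, Section 7.2].

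**Algorithm 2: Greedy suppression**

(1) Start from the set $\{i:R_i>1\}$.

(2) Report the remaining point with the largest $R_i$ and delete all points within distance $2h$ of it. Repeat until no point remains.

**Proposition 1.** *Algorithm 2 has the following properties for every symmetric prior density.*

*(i) An interval of $h$ positions with no change point within distance $h$ contains a reported point with probability at most $\exp\{-(1-o(1))h\,u(h)^2/(4\sigma^2)\}$.*

*(ii) Let $t$ have a jump of size $\delta$ and adjacent segments of length at least $Kh$, for an integer $1\le K\le\delta/\{4u(h)\}$. The probability that nothing is reported within $(K+2)h$ of $t$ is at most $\exp\{-Kh\delta^2/(16\sigma^2)\}$.*

By Lemma 1, the exponent in (i) is of order $\log h$ for the local and moment priors, and $h^{s/(s+1)}$ for the inverse moment prior. In the stated range, the exponent in (ii) is linear in $K$. The losses found above therefore come from the screening and refinement steps, and can be avoided with the same priors.

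## 4 Conclusion

Under normal errors, the false detection rate of BMS is determined jointly by the prior and the gaps between candidates, through formula (1). The formula is a lower bound for all symmetric prior densities and is exact to first order under (2). Our results are asymptotic, and we report no simulations. We have not determined the leading constant in Theorem 4, or the one in Theorem 2 when (2) fails.

## Appendix

### A Proofs

**Lemma 1.** *The threshold $u$ is nonincreasing, $m\,u(m)^2\to\infty$, and $\Lambda\to\infty$. For the local and moment priors, $m\,u(m)^2\sim(v+\frac12)\log m$. For the inverse moment prior, $u(m)\sim c_sm^{-1/(2s+2)}$.*

Proof: The quantity $B(m,\Delta)^{1/m}$ is the $L^m(\pi)$ norm of $\exp(2\Delta\mu-\mu^2)$. It is nondecreasing in $m$, so $u$ is nonincreasing. For fixed $x$, the exponential in $B(m,x/\sqrt m)$ is at most $e^{x^2}$ and tends to zero at every $\mu\ne0$. Thus $B(m,x/\sqrt m)\to0$, and $m\,u(m)^2\to\infty$. The second term in (1) therefore diverges for each fixed $K$, so $\Lambda\to\infty$.

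For the local and moment priors, completing the square at $\Delta^2=x\log m/m$, with $x>0$, gives $B(m,\Delta)=m^{x-v-1/2+o(1)}$. For the inverse moment prior, put $\Delta=xm^{-1/(2s+2)}$ and $\mu=ym^{-1/(2s+2)}$. Laplace's method gives

$$m^{-s/(s+1)}\log B(m,\Delta)\to\max_{y>0}(2xy-y^2-\nu^sy^{-2s}).$$

The limit has the sign of $x-\min_{y>0}(y+\nu^sy^{-2s-1})/2=x-c_s$. $\square$

Except in the proofs of the corollaries, we now divide $Y$, $\delta$ and $u$ by $\sigma$, so that the errors are standard normal. Put $z_K=\sqrt h\,u(Kh)$, so that $\Lambda=\min_K(K\log K+z_K^2/2)$. Write $X_i(y)$ for the moving sum of a vector $y$. Almost surely the $|X_i|$ are distinct, and then all segments $[\tau_k,\tau_{k+1})$ have length at least $h$.

We use the Gaussian concentration inequality [1, Theorem 5.8]: the maximum of finitely many centered jointly normal variables with variances at most $V$ exceeds its mean by $x\ge0$ with probability at most $e^{-x^2/(2V)}$.

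**Lemma 2.** *For $m_0\ge h$ and $x\ge0$,*

$$\Pr\Big(\max_{0\le\tau\le h,\ m\ge m_0}\frac{\sqrt{m_0}}m\Big|\sum_{l=\tau}^{\tau+m-1}\epsilon_l\Big|>x\Big)\le e^{-(x-6)_+^2/2}.$$

*The same bound holds for sums over $[\tau-m,\tau)$. Moreover,*

$$\Pr\Big(\max_{0\le i\le h}|X_i(\epsilon)|>x\Big)\le e^{-(x-12)_+^2/4},\tag{3}$$

*and the right side is at most $e^{-x^2/16}$ for $x\ge24$.*

Proof: Split the sum at $h$. Let $S_k$ be the sum over $[h,h+k)$, where $k=\tau+m-h\le m$. The first maximum is at most

$$m_0^{-1/2}\max_\tau\Big|\sum_{l=\tau}^{h-1}\epsilon_l\Big|+m_0^{-1/2}\max_{k\le m_0}|S_k|+m_0^{1/2}\max_{k\ge m_0}|S_k|/k.$$

Each term has mean at most 2 by Doob's $L^2$ inequality, applied in the last case to the reverse martingale $S_k/k$. The variables in the original maximum have variance at most one, so concentration applies. The maximum in (3) then has mean at most 12, and each $X_i$ has variance 2. $\square$

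Call a vector *tame* on an interval $W$ if every sum of at most $h$ consecutive coordinates in $W$ has absolute value at most $6\sqrt h$.

**Lemma 3.** *For every vector $g$,*

$$\Pr(Y-g\text{ is tame on }W)\ge(3/4)^{\lceil|W|/h\rceil}\exp\Big\{-\tfrac12\sum_{l\in W}(g_l-f_l)^2\Big\}.$$

Proof: Cut $W$ into blocks of length $h$, the last possibly shorter. By Kolmogorov's inequality, the partial sums of $\epsilon$ in a block stay within $2\sqrt h$ with probability at least $3/4$. If this happens in every block, then $\epsilon$ is tame. The set $G$ of tame vectors on $W$ is symmetric, so for $d=g-f$ restricted to $W$,

$$\Pr(\epsilon-d\in G)=e^{-\|d\|^2/2}E\{1_G(\epsilon)\cosh\langle d,\epsilon\rangle\}\ge e^{-\|d\|^2/2}\Pr(\epsilon\in G).\quad\square$$

All our lower bounds use the following construction, which we call a *comb*. Fix $\eta\in(0,1/20]$ and put $w=\lfloor\eta h\rfloor$. For $N\ge3$, take centers $x_j=x_1+(j-1)(h-2w)$, $j=1,\ldots,N$, and define

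$$\psi_j=\frac{\sqrt h}{2w}\big(1_{[x_j,x_j+w)}-1_{[x_j-w,x_j)}\big),\qquad\xi_j(y)=\frac{\langle y,\psi_j\rangle}{\|\psi_j\|^2},\qquad y^\circ=y-\sum_j\xi_j(y)\psi_j.$$

The $\psi_j$ have disjoint supports. Explicitly, $\xi_j(y)$ is $h^{-1/2}$ times the sum of $y$ over $[x_j,x_j+w)$ minus its sum over $[x_j-w,x_j)$. With $\beta(x)=(1-|x|/w)_+$, direct summation gives

$$X_i(\psi_j)=\beta(i-x_j)-\tfrac12\beta(i-x_j-h)-\tfrac12\beta(i-x_j+h).\tag{4}$$

Since $h\ge8w$, the $3N$ points $x_j$ and $x_j\pm h$ are at least $2w$ apart. The $3N$ triangles in (4) thus have disjoint supports. If $y$ is tame on an interval containing all the coordinates involved, it follows that

$$|X_i(y)|\le12,\qquad|\xi_j(y)|\le12,\qquad|X_i(y^\circ)|\le24.\tag{5}$$

**Lemma 4.** *Suppose $\xi_j(f)=0$ for all $j$, and let $T\ge1$. Condition on $Y^\circ$, and suppose that $|X_i(Y^\circ)|\le T$ on $H=[x_1-w,x_N+h+w]$. With conditional probability at least $N^{-N}\exp(-C_\eta NT^2)$, all of the following hold:*

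*(a) $3T\le\xi_j(Y)\le6T$ for every $j$;*

*(b) there is no candidate in $[x_1+w,x_N-w]$;*

*(c) there is a candidate in $(x_N-w,x_N+w)$.*

Proof: The variables $\xi_j=\xi_j(Y)$ are i.i.d. $N(0,2w/h)$ and independent of $Y^\circ$. Call $(x_j-w,x_j+w)$ the $j$th tooth. By (4), the maximum of $X_i$ on this tooth is

$$Z_j=\max_{|i-x_j|<w}\{X_i(Y^\circ)+\xi_j\beta(i-x_j)\}.$$

Given $Y^\circ$, this is a 1-Lipschitz function of $\xi_j$ alone, and $|Z_j-\xi_j|\le T$ when $\xi_j\ge0$.

Divide $(4T,5T)$ into $N$ open intervals of equal length. Assign one to each $Z_j$ so as to force

$$Z_N>Z_1>Z_2>\cdots>Z_{N-1}.$$

As $\xi_j$ runs over $[3T,6T]$, the value $Z_j$ covers $(4T,5T)$. By the Lipschitz property, the values of $\xi_j$ in this range that put $Z_j$ in its assigned interval have measure at least $T/N$. The density of $\xi_j$ there is at least $\exp(-C_\eta T^2)$. This gives the probability bound and (a).

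On this event, $|X_i|\le4T$ at points of $H$ outside the teeth, and $X_i\ge-T$ on the teeth. So $Z_j$ is also the maximum of $|X_i|$ on tooth $j$. Let it be attained at $i_j$, and note that $i_{j+1}-i_j<h$. For $j\le N-2$, the point $i_j$ suppresses every point of $(i_j,i_{j+1}]$. Likewise $i_{N-1}$ suppresses every point of $(i_{N-1},x_N-w]$. This proves (b). Finally, $i_N$ maximizes $|X_i|$ over $H$, which contains its whole neighborhood. This proves (c). $\square$

Let $\phi(i)$ be the maximizer of $|X_j|$ over $(i-h,i+h]$. The candidates are the fixed points of $\phi$.

**Lemma 5.** *Suppose an interval $J$ contains no candidate, and let $i\in J$. The orbit $i,\phi(i),\phi(\phi(i)),\ldots$ moves in one direction, with steps of at most $h$, until it leaves $J$. Each of these points maximizes $|X|$ over the interval between $i$ and itself.*

Proof: If $j=\phi(i)>i$, then $(j-h,j]\subset(i-h,i+h]$, so $\phi(j)\ge j$. If $j=\phi(i)<i$, then $[j,j+h]\subset(i-h,i+h]$, so $\phi(j)\le j$. These inequalities are strict while $j\in J$. The last assertion follows by induction. $\square$

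**Lemma 6.** *If $t$ has a jump of size $\delta$ and adjacent segments of length at least $kh$, then*

$$\Pr\big\{|X_{t+jh}|\le\delta\sqrt h/(4k)\text{ for all }|j|<k\big\}\le\exp(-kh\delta^2/16).$$

Proof: Cut $[t-kh,t+kh)$ into $2k$ blocks of length $h$. On the event, consecutive block averages differ by at most $\delta/(4k)$, so the averages of the two halves differ by at most $\delta/2$. Their difference is normal with mean $\pm\delta$ and variance $2/(kh)$. $\square$

**Proof of Theorem 1**

*Lower bound.* Choose a comb with $J\subset[x_1+w,x_N-w]$ and $N\le(1+3\eta)K$, using only observations within $4h$ of $J$. By Lemma 3 with $g=f$ and by (5), the hypothesis of Lemma 4 holds for $T=24$ with probability at least $e^{-O(K)}$. Hence $J$ has no candidate with probability at least $\exp\{-(1+3\eta)K\log K-O_\eta(K)\}$.

*Upper bound.* Cut $J$ into cells of $w$ positions, and form groups of $Q=\lceil h/w\rceil+1$ consecutive cells, discarding any remainder. Let

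$$N=\lfloor Kh/(Qw)\rfloor-1\ge K/(1+2\eta)-2.$$

Suppose $J$ has no candidate. Let $i_*$ be its first point with $\phi(i)>i$, or the point just after $J$ if there is none. By Lemma 5, the orbit of $i_*$ crosses the part of $J$ from $i_*$ rightward. The orbit of $i_*-1$ crosses the remaining part leftward. Either part may be empty.

At least $N$ groups lie entirely in one part. The first $Q-1$ cells of such a group cover at least $h$ positions, so one of them is visited by the corresponding orbit. Choose one such cell from each of $N$ groups. No two chosen cells are adjacent. By Lemma 5, the maxima $Z_1,\ldots,Z_N$ of $|X|$ on these cells first decrease and then increase; we call such a sequence V-shaped.

There are at most $2^{Kh/w}=e^{O_\eta(K)}$ possible choices of the cells. Fix one. We claim that every $N'$ of the $Z_j$ have a joint density bounded by $(h/w)^{N'/2}$. For a chosen cell $[y,y+w)$, put

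$$\zeta=h^{-1/2}\sum_{l=y+h-w}^{y+h-1}\epsilon_l\sim N(0,w/h).$$

The maxima of earlier chosen cells do not involve these errors, because the cells are not adjacent. Neither does $X_i-\zeta$ for $i$ in the present cell. Given all the other errors, the present maximum therefore has the form $|\zeta-a|+b$ for constants $a$ and $b$. Its density is at most $(h/w)^{1/2}$, and the claim follows by successive conditioning.

Let $N'=\lceil(1-\eta)N\rceil$. Subsequences of a V-shaped sequence are V-shaped, and the V-shaped vectors in $[0,\log K]^{N'}$ have volume $2^{N'-1}(\log K)^{N'}/N'!$. Thus the probability that the sequence is V-shaped and has at least $N'$ terms below $\log K$ is at most

$$2^N\{2(h/w)^{1/2}\log K\}^{N}/N'!\le\exp\{-(1-3\eta-o(1))K\log K\}.$$

It remains to treat the case that more than $\eta N$ terms exceed $\log K$. The $Z_j$ with indices in one residue class modulo 4 depend on disjoint observations, and some class contains at least $\eta N/4$ large terms. By (3), this has probability at most $2^N\exp\{-\eta N(\log K)^2/64\}$, which is negligible. Sum over the choices of cells and let $\eta\to0$ in both bounds. $\square$

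**Proof of Theorem 2**

*Lower bound.* Put the middle of $J$ at 0. Let $K$ be the larger of $\lceil\sqrt\Lambda\rceil$ and a minimizer in (1), and let $z=z_K+\Lambda^{1/4}$. Since $u$ is nonincreasing,

$$K\to\infty,\quad z\to\infty,\quad K=o(\Lambda),\quad K\log K+z^2/2\le(1+o(1))\Lambda.\tag{6}$$

Take a comb with $x_1=h+w$ and the least $N$ for which $x_N-w\ge(K+1)h$. Then $N\le(1+3\eta)K$ eventually. The interval $W=[-4h,x_N+3h]$ has length $o(\Lambda h)$, so we may assume $f=0$ on $W$.

Let $\ell=h+2w$ and $g=zh^{-1/2}1_{[-\ell,0)}$. Then $g^\circ=g$. If $d(i)$ is the distance from $i$ to $\{-\ell,0\}$, then

$$|X_i(g)|\le z\{1-d(i)/h\}_+,\quad\text{with equality for }i\ge0\text{ and for }i\le-\ell.\tag{7}$$

Let $A$ be the event that $Y^\circ=g+y^\circ$ on $W$ for some $y$ that is tame on $W$. It is determined by $Y^\circ$, and it contains the event that $Y-g$ is tame on $W$. By (5) and (7), Lemma 4 applies on $A$ with $T=24$. Let $A'$ be the intersection of $A$ with conclusions (a)–(c). Lemmas 3 and 4 and (6) give

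$$\Pr(A')\ge\exp\{-(1+2\eta)z^2/2-N\log N-O_\eta(N)\}\ge\exp\{-(1+3\eta+o(1))\Lambda\}.$$

We show that BMS reports a point of $J$ on $A'$. On this event,

$$Y-g=y+\sum_j\{\xi_j(Y)-\xi_j(y)\}\psi_j\quad\text{on }W,$$

with coefficients bounded by 156. Each $\psi_j$ sums to zero, and an interval cuts at most two of their supports. Hence sums of at most $h$ consecutive coordinates of $Y-g$ are bounded by $C\sqrt h$, with $C=162$. It follows that $|X_i-X_i(g)|\le2C$, and that averages of $Y-g$ over at least $h$ consecutive points are bounded by $2C/\sqrt h$.

By (7), the maximizer $\tau$ of $|X_i|$ over $[-w,w]$ satisfies $|X_\tau|\ge z-2C$ and $|\tau|\le4Ch/z$. Points of its neighborhood outside $[-w,w]$ have $d(i)\ge w$. At those points $|X_i|\le z(1-w/h)+2C<z-2C$ for large $z$. Thus $\tau\in J$ is a candidate. In the same way there is a candidate $\tau^-$ within $4Ch/z$ of $-\ell$. These two are less than $2h$ apart, so they are consecutive candidates.

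There is no candidate in $(\tau,\tau+h)$. Points of $[\tau+h,h+2w]$ have $|X_i|\le6C$ and are suppressed by $\lfloor h/2\rfloor$, where $|X|\ge z/2-2C$. By (b) and (c), the next candidate $\tau^+$ lies in $(x_N-w,x_N+w)$, and so $\tau^+-\tau\ge Kh$.

The average of $g$ is at least $(z-8C)/\sqrt h$ over $[\tau^-,\tau)$ and at most $4C/\sqrt h$ over $[\tau,\tau^+)$. The difference $\Delta$ of the two segment averages of $Y$ therefore satisfies

$$\sqrt h\,|\Delta|\ge z-16C>z_K\ge\sqrt h\,u(\tau^+-\tau).$$

So $\tau$ is reported. Letting $\eta\to0$ proves the lower bound. Note that $A'$ depends only on the observations in $W$.

*Upper bound.* Now write $J=[0,h)$, and define:

- $U$ as the maximum of $\sqrt h$ times the absolute average of $\epsilon$ over $[\tau-m,\tau)$, for $\tau\in J$ and $m\ge h$;
- $V_K$ as the same maximum over $[\tau,\tau+m)$, for $\tau\in J$ and $m\ge\max(K-1,1)h$;
- $G_K$ as the event that screening applied to $\epsilon$ gives no candidate in $[5h,(K-5)h)$.

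We consider only intervals inside the sample, and only those $K$ for which position $(K-1)h$ is in the sample. The variable $U$ is independent of $G_K$, since they depend on disjoint errors. If a reported point of $J$ is followed by a segment with length in $((K-1)h,Kh]$, then the event

$$F_K=G_K\cap\{U+V_K>z_K-1\}$$

occurs. The slack of one will be used for Theorem 3.

By Theorem 1, the union of the $F_K$ over $K>\Lambda$ has probability at most $e^{-\Lambda}$ for large $h$, because the $G_K$ decrease. For each $K\le\Lambda$, either $K\log K\ge\Lambda/5$ or $z_K^2/8\ge\Lambda/5$. In the first case apply Theorem 1 to $G_K$. In the second, apply Lemma 2 to the larger of $U$ and $V_K$. In both cases $\Pr(F_K)\le\exp\{-(1/5-o(1))\Lambda\}$ uniformly, and summing proves the general upper bound.

Assume now (2). By Theorem 1, we can fix $K_0\ge1+4/\eta^2$ such that $\Pr(G_K)\le\exp\{-(1-\eta)K\log K\}$ for all $K>K_0$ and all large $h$.

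By (2), there is a fixed $K_1$ with $z_{K_1}\le z_{K_0}/10$ for large $h$. Hence $\Lambda\le z_{K_0}^2/200+O(1)$. The union of the $F_K$ over $K\le K_0$ is contained in $\{U+V_1>z_{K_0}-1\}$, which by Lemma 2 has probability at most $e^{-\Lambda}$.

For $K>K_0$ we have $V_K\le V_{K_0}$, and Lemma 2 gives $\Pr(V_{K_0}>\eta\sqrt\Lambda)\le e^{-\Lambda}$. Put $y_K=\min(z_K,\sqrt{2\Lambda})$, so that $K\log K+y_K^2/2\ge\Lambda$. By independence and Lemma 2, for large $h$,

$$\begin{aligned}\Pr\big(F_K,\ V_{K_0}\le\eta\sqrt\Lambda\big)&\le\exp\big\{-(1-\eta)K\log K-\tfrac12(y_K-2\eta\sqrt\Lambda)_+^2\big\}\\&\le\exp\{-(1-4\eta)\Lambda\}.\end{aligned}$$

The last step uses $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$. Summing over $K_0<K\le\Lambda$ and letting $\eta\to0$, we obtain

$$\Pr\Big(\bigcup_KF_K\Big)\le\exp\{-(1-o(1))\Lambda\}.\tag{8}$$

This bound is uniform in the position of $J$, including positions near the ends. $\square$

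**Proof of Theorem 3**

(i) The longest constant segment has length at least $n/(p_0+1)$. For a constant $c>0$, it contains at least $cn/(\Lambda h)$ disjoint translates of the interval $W$ from the preceding proof. The corresponding events $A'$ are independent, and each produces its own reported point. For small enough $\eta$ their expected number tends to infinity, so $\hat p\to\infty$ in probability.

(ii) Consider a change point $t$, say with an upward jump $\delta$. By (3), the maximum of $|X_i(\epsilon)|$ over $|i-t|\le2h$ is $O_p(1)$. With probability tending to one, the maximizer of $|X_i|$ over this range therefore has $X_i>0$ and $|i-t|\le h$. For $r=|i-t|\le h$, the difference $X_t-X_i$ is normal with mean $\delta r/\sqrt h$ and variance $6r/h$. Hence $\Pr(X_i\ge X_t)\le e^{-\delta^2r/12}$. Summing over $r>h^{1/4}$ shows that, with probability tending to one, the maximizer is within $h^{1/4}$ of $t$. It is then a candidate.

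Suppose this holds for all $p_0$ changes. Then $f$ is constant on each candidate segment, apart from at most $h^{1/4}$ points at either end. These points contribute $o(1)$ to every $\sqrt h\,\Delta_k$.

At a candidate attached to a change of size $\delta$, Lemma 2 gives $|\Delta_k|=\delta+O_p(h^{-1/2})$. Condition (2) implies $u(h)\to0$, so this candidate is reported with probability tending to one. If any other candidate is reported, then some $F_K$ occurs for the interval of length $h$ containing it. By (8), this has total probability at most $\lceil n/h\rceil e^{-(1-o(1))\Lambda}\to0$. $\square$

**Proof of Theorem 4**

Put $r=\delta\sqrt h\,K^{-1/3}$, so that $Kr^2=\delta^2hK^{1/3}$.

*Lower bound on the probability.* Let $g$ agree with $f$, except that the jump at $t$ is spread linearly over $\lceil hK^{1/3}\rceil$ steps. Then $\|g-f\|^2=O(hK^{1/3})$. Take $\eta=1/20$ and a comb with $N\le3K$ such that $[x_1+w,x_N-w]$ covers $[t-Kh,t+Kh]$. Position it so that $t$ is more than $w$ from every center. Then $\xi_j(f)=0$ for all $j$.

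In this region the increments of $g$ are at most $\delta/(hK^{1/3})$, so $|X_i(g)|\le r$ and $|\xi_j(g)|\le r$. If $Y-g$ is tame on $[x_1-2h,x_N+3h]$, then (4) and (5) show that Lemma 4 applies with $T=24+2r$. By Lemmas 3 and 4, the probability of having no candidate is at least

$$\exp\{-O(hK^{1/3}+KT^2+K\log K)\}=\exp\{-O(hK^{1/3}+K\log K)\}.$$

*Upper bound on the probability.* Theorem 1, applied to a flat interval on one side of $t$, gives the bound $\exp(-cK\log K)$. If $r<24$, then $hK^{1/3}=O(K)$ and this suffices.

Let $r\ge24$ and $k=\lfloor K^{1/3}/4\rfloor$. By Lemma 6, outside an event of probability $\exp(-kh\delta^2/16)$, some $i$ within $kh$ of $t$ has $|X_i|>r$. If there is no candidate within $Kh$ of $t$, its orbit crosses $[t+Kh/2,t+Kh]$ or $[t-Kh,t-Kh/2]$. By Lemma 5, every run of $h$ positions in the crossed interval contains a value $|X|>r$.

Choose $\lfloor K/8\rfloor$ such runs with starting points $3h$ apart. They depend on disjoint observations with constant mean. By (3), the crossing has probability at most $2\exp(-\lfloor K/8\rfloor r^2/16)$. We thus also have the bound $\exp(-chK^{1/3})$. The smaller of the two bounds gives the result. $\square$

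**Proof of Corollary 1**

Condition (2) follows from Lemma 1. For fixed $\gamma>0$ and $A\to\infty$,

$$\min_K(K\log K+AK^{-\gamma})\sim\Big(1+\frac1\gamma\Big)(\gamma A)^{\frac1{1+\gamma}}\Big(\frac{\log A}{1+\gamma}\Big)^{\frac\gamma{1+\gamma}}.$$

Indeed, comparison with $K=\lceil A^{1/(1+\gamma)}\rceil$ shows that the minimizer is $A^{1/(1+\gamma)+o(1)}$. We may therefore replace $\log K$ by $\log A/(1+\gamma)$ and differentiate.

For the inverse moment prior, apply this with $\gamma=1/(s+1)$ and $A=c_s^2h^{s/(s+1)}/(2\sigma^2)$. For the other two priors, comparison with $K=1$ shows that the minimizer in (1) is $O(\log h)$, so $\log(Kh)\sim\log h$. Apply the formula with $\gamma=1$ and $A=(v+\frac12)\log h/(2\sigma^2)$. $\square$

**Proof of Corollary 2**

For fixed $\Delta>0$, the function $2\Delta\mu-\mu^2$ is positive on $(0,2\Delta)$, which has positive prior mass. Hence $B(m,\Delta)\to\infty$ and $u(m)\to0$. Taking $K=1$ in (1) gives $\Lambda=o(h)$.

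For the converse, choose $b_m\le1$ decreasing strictly to zero, so slowly that $b_m\ge m^{-1/4}$ and $b_{h^2}^2\ge12\sigma^2r_h/h$ eventually. Spread prior mass $e^{-2m}-e^{-2m-2}$ uniformly over $3b_{m+1}<|\mu|\le3b_m$. Place the remaining mass symmetrically, with a density, on $|\mu|>3b_1$. Splitting the integral at $|\mu|=3b_m$ gives

$$B(m,b_m)\le e^{mb_m^2}e^{-2m}+e^{-3mb_m^2}\to0.$$

So $u(m)\ge b_m$ for large $m$. Treating $K\le h$ and $K>h$ separately in (1),

$$\Lambda\ge\min\{h\,b_{h^2}^2/(2\sigma^2),\ h\log h\}\ge6r_h$$

for large $h$. The general upper bound of Theorem 2 completes the proof. $\square$

**Proof of Proposition 1**

A reported point has $|X_i|>z_1$, and $z_1\to\infty$ by Lemma 1. So (i) follows from (3). For (ii), every point with $R_i>1$ lies within $2h$ of a reported point. If nothing is reported within $(K+2)h$ of $t$, then $|X_{t+jh}|\le z_1\le\delta\sqrt h/(4K)$ for all $|j|<K$, and Lemma 6 applies. $\square$
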